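\documentclass[letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand\RE{\mathbb{R}}
\newcommand\ACal{\mathcal{A}}
\newcommand\SCal{\mathcal{S}}
\newcommand\Uad{\mathcal{U}_{\mathrm{ad}}^{\delta}}
\newcommand\bx{\mathbf{x}}
\newcommand\bz{\mathbf{z}}
\newcommand\bG{\mathbf{G}}
\newcommand\bK{\mathbf{K}}
\newcommand\bP{\mathbf{P}}
\newcommand\bS{\mathbf{S}}
\newcommand\bPhi{\mathbf{\Phi}}
\newcommand\bGam{\mathbf{\Gamma}}
\newcommand\bPi{\mathbf{\Pi}}
\newcommand\bTh{\mathbf{\Theta}}
\newcommand\bPsi{\mathbf{\Psi}}
\DeclareMathOperator{\Diag}{diag}

\begin{document}

\title{Min-max piecewise constant control of finitely many \\
linear models: a short proof of the Riccati solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
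\maketitle

\begin{abstract}
Miranda, Casta\~nos and Poznyak solved the finite-horizon min-max
linear-quadratic problem for finitely many linear models sharing one piecewise
constant input. The switching times are prescribed, the control levels are free,
the state weights are positive semidefinite and the control weight is uniformly
positive definite. Their solution consists of a parametrized Riccati equation, a
maximization over a simplex and a complementary slackness condition. We prove
their theorem by completing a square and then shifting a small amount of weight
towards one model. The proof is self-contained and uses no multipliers,
gradients, separation theorem or minimax theorem. It covers every maximizing
weight vector. The Riccati solution is positive semidefinite, and an example
shows that it need not be definite.
\end{abstract}

\section{Introduction}

When a plant is known only to be one of finitely many models, it is natural to
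judge an input by the largest cost that it produces among them. Minimizing this
quantity is the multi-model min-max problem. For linear models and quadratic
costs (the LQ case), the solution is the optimal control for a suitably weighted
average of the costs. The point that requires proof is that suitable weights
exist and can be found by maximizing the optimal average cost.

For continuous-time inputs, the problem was treated in~\cite{PDPB,BP} by the
robust maximum principle. Miranda, Casta\~nos and Poznyak~\cite{MCP}, motivated
by networked control, considered inputs that may change only at prescribed
instants. Their proof starts from an optimal control. It obtains a multiplier
rule from the subdifferential formula for a maximum and the implicit function
theorem, converts the adjoint equations into a Riccati equation by classical LQ
theory, and identifies the weights through a lemma on linear programs.

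Weighted averages have a longer history in problems with several quadratic
criteria. Li~\cite{Li} solves a parametric LQ problem at a lower level and adjusts
the weights at an upper level. Faybusovich and Mouktonglang~\cite{FM} reduce a
multitarget LQ problem to convex optimization on a simplex. In multi-model
estimation, Kjellqvist~\cite{Kj} uses the minimax theorem to arrive at Riccati
recursions parametrized by a simplex. The same duality gives a second route to
the theorem of~\cite{MCP}: solve the averaged problem, check convexity, apply a
minimax theorem such as Sion's~\cite{Sion}, and show that the min-max value is
attained. That route leaves the main step to the minimax theorem, whose short
proofs use separation~\cite{BZ} or the first variation of an auxiliary
functional~\cite{Calder}.

The aim of this note is a complete proof that needs neither the multiplier rule
nor a minimax theorem. Section~\ref{sec:problem} fixes the setting, which is that
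of~\cite{MCP}.

\paragraph*{Main Contribution.}
We prove \cite[Theorem~1]{MCP}, stated below as Theorem~\ref{th:main}, by starting
from the weights and verifying that the resulting control is optimal. There are
two steps. The identity~\eqref{eq:square} solves the averaged problem. The
inequality~\eqref{eq:shift} shows that, for maximizing weights, no model costs
more than the average. Existence, uniqueness, the control formula and
complementary slackness all follow at once.

Both devices are classical. Completion of squares is standard in sampled LQ
control~\cite[Ch.~11]{AW}, and moving a maximizer along a segment comes from the
proof of the saddle-point theorem in Ekeland and Temam~\cite[Ch.~VI, \S2]{ET}.
In that proof the inner minimizers are abstract, so a convergent subsequence must
be extracted and its limit identified by strict convexity. Here the Riccati
formula, which is needed in any case, displays the minimizer as a continuous
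function of the weights. This removes those steps and leaves one line. Our
contribution is the resulting proof.

Section~\ref{sec:stop} draws an error bound from the proof.
Section~\ref{sec:examples} gives two examples which explain two adjustments to
the wording of the original statement (Remark~\ref{rem:wording}).

\section{Problem Formulation} \label{sec:problem}

Let $\ACal=\{1,\ldots,r\}$. Model $\alpha\in\ACal$ is
\begin{equation} \label{eq:sys}
 \dot x^\alpha(t)=A^\alpha(t)x^\alpha(t)+B^\alpha(t)u(t)\;,\quad
 x^\alpha(t_0)=x_0\;,\quad t\in[t_0,t_N]\;,
\end{equation}
with $x^\alpha(t)\in\RE^n$ and $u(t)\in\RE^m$. The matrix functions $A^\alpha$,
$B^\alpha$ and the weights $Q$, $R$ below are assumed integrable, so that
trajectories and costs are defined. For a symmetric matrix $M$ we abbreviate
$z^\top Mz$ to $|z|_M^2$.

\subsection{Admissible Controls}

Fix switching times $\delta=\{t_0,\ldots,t_{N-1}\}$ with $t_0<t_1<\cdots<t_N$.
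The set $\Uad$ consists of the inputs
\[
 u(t)=\sum_{k=0}^{N-1}\chi_{[t_k,t_{k+1})}(t)\,v_k\;,\quad v_k\in\RE^m\;,
\]
where $\chi_I$ is the indicator function of $I$. We call the $v_k$ the levels of $u$.

\subsection{Problem Statement}

The cost of model $\alpha$ is
\begin{equation} \label{eq:cost}
 J^\alpha(u)=\frac12|x^\alpha(t_N)|_G^2+\frac12\int_{t_0}^{t_N}
 \left(|x^\alpha(t)|_{Q(t)}^2+|u(t)|_{R(t)}^2\right)\mathrm{d}t\;,
\end{equation}
with symmetric weights such that, for some $\varepsilon>0$ and all $t$,
\begin{equation} \label{eq:pos}
 G\ge0\;,\quad Q(t)\ge0\;,\quad R(t)\ge\varepsilon I\;.
\end{equation}
The problem is to
\begin{equation} \label{eq:problem}
 \text{minimize } J(u):=\max_{\alpha\in\ACal}J^\alpha(u)
 \text{ over } u\in\Uad\;.
\end{equation}

The solution is expressed in sampled data. Let $\Phi^\alpha(t,\tau)$ be the
transition matrix of $A^\alpha$, and put
$\Gamma^\alpha(t,t_k)=\int_{t_k}^t\Phi^\alpha(t,\tau)B^\alpha(\tau)\,\mathrm{d}\tau$.
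If model $\alpha$ has state $z$ at time $t_k$ and receives the level $w$, then its
state on $[t_k,t_{k+1}]$ is $\Phi^\alpha(t,t_k)z+\Gamma^\alpha(t,t_k)w$. This
interval therefore contributes
\begin{equation} \label{eq:stage}
\begin{split}
 \ell_k^\alpha(z,w)&:=\int_{t_k}^{t_{k+1}}\left(
  |\Phi^\alpha(t,t_k)z+\Gamma^\alpha(t,t_k)w|_{Q(t)}^2+|w|_{R(t)}^2\right)\mathrm{d}t\\
 &\phantom{:}=z^\top\Pi_k^\alpha z+2w^\top\Theta_k^\alpha z+w^\top\Psi_k^\alpha w
\end{split}
\end{equation}
to the integral in~\eqref{eq:cost}. The second line defines $\Theta_k^\alpha$ and
the symmetric matrices $\Pi_k^\alpha$, $\Psi_k^\alpha$, which are those
of~\cite{MCP}. By~\eqref{eq:pos},
\begin{equation} \label{eq:stagepos}
 \ell_k^\alpha\ge0\quad\text{and}\quad
 \Psi_k^\alpha\ge\varepsilon(t_{k+1}-t_k)I>0\;.
\end{equation}
Finally, write $\Phi_k^\alpha=\Phi^\alpha(t_{k+1},t_k)$ and
$\Gamma_k^\alpha=\Gamma^\alpha(t_{k+1},t_k)$.

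\section{Solution to the Min-Max Problem}

\subsection{Averaged cost, extended Riccati equation}

For $\mu$ in the simplex
$\SCal=\{\mu\in\RE^r:\mu_\alpha\ge0,\ \sum_\alpha\mu_\alpha=1\}$, define the
averaged cost
\[
 L(\mu,u)=\sum_{\alpha\in\ACal}\mu_\alpha J^\alpha(u)\;.
\]
Stack the states $x^1(t_k),\ldots,x^r(t_k)$ into $\bx_k\in\RE^{nr}$, so that
$\bx_0$ consists of $r$ copies of $x_0$, and set
\begin{align*}
 \bPhi_k&=\Diag(\Phi_k^1,\ldots,\Phi_k^r)\;, &
 \bGam_k&=\begin{bmatrix}\Gamma_k^{1\top}&\cdots&\Gamma_k^{r\top}\end{bmatrix}^\top,\\
 \bPi_k(\mu)&=\Diag(\mu_1\Pi_k^1,\ldots,\mu_r\Pi_k^r)\;, &
 \bTh_k(\mu)&=\begin{bmatrix}\mu_1\Theta_k^1&\cdots&\mu_r\Theta_k^r\end{bmatrix},\\
 \bG(\mu)&=\Diag(\mu_1G,\ldots,\mu_rG)\;, &
 \bPsi_k(\mu)&=\textstyle\sum_\alpha\mu_\alpha\Psi_k^\alpha\;.
\end{align*}
Every admissible input then gives
\begin{equation} \label{eq:ext}
 \bx_{k+1}=\bPhi_k\bx_k+\bGam_kv_k\;.
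\end{equation}
We omit the argument $\mu$ when it is fixed. The extended Riccati equation is the
backward recursion that starts at $\bP_N=\bG$ and reads
\begin{equation} \label{eq:riccati}
\begin{split}
 \bS_k&=\bPsi_k+\bGam_k^\top\bP_{k+1}\bGam_k\;,\\
 \bK_k&=\bS_k^{-1}\left(\bTh_k+\bGam_k^\top\bP_{k+1}\bPhi_k\right),\\
 \bP_k&=\bPi_k+\bPhi_k^\top\bP_{k+1}\bPhi_k-\bK_k^\top\bS_k\bK_k\;.
\end{split}
\end{equation}
Let $u^*(\mu)\in\Uad$ be the input whose levels $v_k^*(\mu)$ are generated
along~\eqref{eq:ext} by the first formula below, and define $V$ by the second:
\begin{equation} \label{eq:control}
 v_k^*(\mu)=-\bK_k(\mu)\,\bx_k\;,\qquad
 V(\mu)=\frac12\bx_0^\top\bP_0(\mu)\bx_0\;.
\end{equation}

\begin{lemma} \label{lem:average}
Assume~\eqref{eq:pos}. For every $\mu\in\SCal$, the recursion~\eqref{eq:riccati}
is well defined, with $\bS_k>0$ and $\bP_k\ge0$, and for all $u\in\Uad$,
\begin{equation} \label{eq:lower}
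 L(\mu,u)\ge V(\mu)\;,\quad\text{with equality if and only if } u=u^*(\mu)\;.
\end{equation}
The functions $V$ and $\mu\mapsto J^\alpha(u^*(\mu))$ are continuous on $\SCal$.
\end{lemma}

\begin{proof}
Suppose that $\bP_{k+1}\ge0$, as is the case for $k=N-1$. Then
$\bS_k\ge\bPsi_k>0$ by~\eqref{eq:stagepos}, so $\bK_k$ and the symmetric matrix
$\bP_k$ are defined. For all $\bz=(z^1,\ldots,z^r)\in\RE^{nr}$ and $w\in\RE^m$,
\begin{equation} \label{eq:square}
 \sum_\alpha\mu_\alpha\ell_k^\alpha(z^\alpha,w)
 +|\bPhi_k\bz+\bGam_kw|_{\bP_{k+1}}^2
 =|\bz|_{\bP_k}^2+|w+\bK_k\bz|_{\bS_k}^2\;,
\end{equation}
because both sides expand to
\[
 \bz^\top(\bPi_k+\bPhi_k^\top\bP_{k+1}\bPhi_k)\bz
 +2w^\top\bS_k\bK_k\bz+w^\top\bS_kw\;.
\]
The left side of~\eqref{eq:square} is nonnegative, so the choice $w=-\bK_k\bz$
gives $\bP_k\ge0$ and the induction continues.

Now put $(\bz,w)=(\bx_k,v_k)$ in~\eqref{eq:square} and add over $k$. The terms in
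$\bP_1,\ldots,\bP_{N-1}$ cancel by~\eqref{eq:ext}, and the term in $\bP_N$ supplies
the terminal costs. Hence
\[
 L(\mu,u)=V(\mu)+\frac12\sum_{k=0}^{N-1}|v_k+\bK_k\bx_k|_{\bS_k}^2\;,
\]
which proves~\eqref{eq:lower}. Lastly, $V(\mu)$ and $J^\alpha(u^*(\mu))$ are
computed from $\mu$ by finitely many sums, products and inversions of the matrices
$\bS_k(\mu)$. These matrices are nonsingular on all of $\SCal$, which gives
continuity.
\end{proof}

\subsection{Optimal weights, complementary slackness}

\begin{theorem}[{\cite[Theorem~1]{MCP}}] \label{th:main}
Let the finitely many models~\eqref{eq:sys} have the costs~\eqref{eq:cost}, with
weights satisfying~\eqref{eq:pos}, and fix $\delta$. The maximum
\begin{equation} \label{eq:max}
 \max_{\mu\in\SCal}\ \frac12\bx_0^\top\bP_0(\mu)\bx_0
\end{equation}
is attained. For every maximizer $\mu^*$, the control $u^{**}=u^*(\mu^*)$ given
by~\eqref{eq:riccati} and~\eqref{eq:control} is the unique solution
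of~\eqref{eq:problem}. Its cost is $J(u^{**})=V(\mu^*)$, and
\begin{equation} \label{eq:slack}
 \mu_\alpha^*\left[J^\alpha(u^{**})-J(u^{**})\right]=0
 \quad\text{for all }\alpha\in\ACal\;.
\end{equation}
\end{theorem}

\begin{remark} \label{rem:wording}
Eliminating $\bS_k$ and $\bK_k$ turns~\eqref{eq:control} and~\eqref{eq:riccati}
into formulas (3.5) and (3.6) of~\cite{MCP}. Our wording differs in two respects.
The statement in~\cite{MCP} calls $\bP_k$ positive definite, while its proof calls
it semidefinite. The recursion has only one solution, and that solution can be
singular (Example~\ref{ex:singular}). The statement also calls $\mu^*$
\emph{the} solution of~\eqref{eq:max}. There may be several
(Example~\ref{ex:many}), and Theorem~\ref{th:main} covers them all.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The continuous function $V$ has a maximizer on the compact set $\SCal$. Let
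$\mu^*$ be any maximizer. Fix $\alpha\in\ACal$ and $0<s\le1$, and shift weight
towards model $\alpha$: put $\mu^s=(1-s)\mu^*+se_\alpha\in\SCal$, where $e_\alpha$
is the $\alpha$-th unit vector, and $u^s=u^*(\mu^s)$. Using~\eqref{eq:lower} at
$\mu^s$ and then at $\mu^*$,
\begin{equation} \label{eq:shift}
\begin{split}
 V(\mu^*)\ge V(\mu^s)&=(1-s)L(\mu^*,u^s)+sJ^\alpha(u^s)\\
 &\ge(1-s)V(\mu^*)+sJ^\alpha(u^s)\;.
\end{split}
\end{equation}
Thus $J^\alpha(u^s)\le V(\mu^*)$. Letting $s\to0$ gives
$J^\alpha(u^{**})\le V(\mu^*)$, by the continuity in Lemma~\ref{lem:average}.
Since $\alpha$ was arbitrary, every $u\in\Uad$ satisfies
\[
 J(u^{**})\le V(\mu^*)\le L(\mu^*,u)\le J(u)\;.
\]
By~\eqref{eq:lower}, the middle inequality is strict unless $u=u^{**}$. So $u^{**}$
is the unique minimizer of $J$. Taking $u=u^{**}$ gives
$J(u^{**})=V(\mu^*)=L(\mu^*,u^{**})$, and hence
\[
 \sum_\alpha\mu_\alpha^*\left[J(u^{**})-J^\alpha(u^{**})\right]=0\;.
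\]
Each term is nonnegative, so each is zero. This is~\eqref{eq:slack}.
\end{proof}

\subsection{Stopping Criterion} \label{sec:stop}

The numerical search for $\mu^*$ in~\cite{MCP} ends when~\eqref{eq:slack} holds
approximately. The results above say what such a test guarantees. For any
$\mu\in\SCal$ we have $L(\mu,u^*(\mu))=V(\mu)\le V(\mu^*)=J(u^{**})$, and so
\[
 0\le J(u^*(\mu))-J(u^{**})\le
 \sum_\alpha\mu_\alpha\left[J(u^*(\mu))-J^\alpha(u^*(\mu))\right].
\]
If each term on the right is at most $\eta$, then the cost of $u^*(\mu)$ is within
$r\eta$ of the optimum, however $\mu$ was found.

\section{Examples} \label{sec:examples}

Take the scalar models $\dot x^\alpha=b_\alpha u$ on $[0,1]$, with $x_0=1$, $N=1$,
$Q=0$ and $G=R=1$. Then $J^\alpha=\frac12[(1+b_\alpha v_0)^2+v_0^2]$. Writing
$p=\sum_\alpha\mu_\alpha b_\alpha$ and $q=\sum_\alpha\mu_\alpha b_\alpha^2$, we
find
\[
 v_0^*(\mu)=-\frac{p}{1+q}\;,\qquad
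 V(\mu)=\frac12\left(1-\frac{p^2}{1+q}\right).
\]

\begin{example} \label{ex:singular}
Let $(b_1,b_2)=(1,2)$. For $\mu=(1-s,s)$ with $0\le s\le1$,
\[
 V(\mu)=\frac14-\frac{s(1+2s)}{4(2+3s)}\;,
\]
so the only maximizer is $\mu^*=(1,0)$. The optimal level is $-\frac12$, and the
two costs are $\frac14$ and $\frac18$, in agreement with~\eqref{eq:slack}. Both
$\bP_1(\mu^*)=\Diag(1,0)$ and $\bP_0(\mu^*)=\Diag(\frac12,0)$ are singular.
\end{example}

\begin{example} \label{ex:many}
Let $(b_1,b_2,b_3)=(-1,0,1)$. The maximizers are the weights with $p=0$, namely
$(s,1-2s,s)$ for $0\le s\le\frac12$. All of them give $u^{**}=0$, for which every
model has cost $\frac12$. Thus the optimal weights need not be unique, and a model
that attains the worst cost may have weight zero.
\end{example}

\section{Conclusions}

For finitely many linear models, prescribed switching times and weights
satisfying~\eqref{eq:pos}, the min-max control can be verified directly. Completing
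a square gives the minimizer of each averaged cost as a continuous function of the
weights. If some model cost more than the average, moving a little weight towards
it would raise the optimal average. At maximizing weights the worst cost therefore
equals the average, which yields both optimality and complementary slackness. As
in~\cite{MCP}, the control is computed from the trajectories of all the models, so
it is an open-loop control. Min-max feedback is not addressed here.

\end{document}
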